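\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Short Proof of Equilibrium Invariance in Large Player Wireless
Games with Finitely Many User Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game of Narayanan and Theagarajan in which users with
finite buffers and finitely many channel and power levels share one
receiver, and each maximizes its own rate under average power and queue
constraints. The users fall into finitely many classes of statistically
identical users, and each can achieve a positive rate. The main theorem
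for this game says that the policies which stay in equilibrium in all
sufficiently large games are exactly those which lexicographically
maximize the alternating moments of the received power. We give a short,
self-contained proof. The rate is written as an integral of Laplace
transforms, and necessity and sufficiency then follow from a single
monotonicity estimate. No concentration inequality, inverse moment bound
or induction on the moments is needed. The proof also shows that a
sufficiently large game has no other equilibria.
\end{abstract}

\section{Introduction}

When wireless users choose their own transmit powers, the choice of each
becomes interference for the rest, and the natural operating point is a
Nash equilibrium. Lai and El Gamal \cite{Lai} studied such a game on the
fading multiple access channel. Altman et al.\ \cite{Altman} treated
constrained stochastic games in which every player controls its own
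Markov chain, so that best responses solve linear programs. In
\cite{Sharma}, best response algorithms were given for stochastic games
on the multiple access channel. For many users, Bonneau et al.\
\cite{Bonneau} described equilibria asymptotically through non-atomic
games.

Narayanan and Theagarajan \cite{NT} obtained an exact statement for a
large but finite number of users with finite buffers. They considered
infinitely invariant Nash equilibria (IINE), a notion they take from
earlier work on saturated users. For finitely many classes of users,
each able to achieve a positive rate, their main theorem
\cite[Theorem~7]{NT} identifies the IINE policies as those which
maximize the mean received power, then minimize its second moment, then
maximize its third, and so on. The same game is the subject of their
later paper \cite{NT2}. We have seen only part of the abstract of
\cite{NT2}, and the proof in \cite{NT} is the only one known to us.

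That proof expands the rate in inverse powers of the random
interference. It therefore needs two-sided estimates of all inverse
moments of the interference. These come from Hoeffding's inequality,
together with a uniform lower bound on the mean received power, which
comes in turn from compactness of the set of all best responses in all
games. Sufficiency and necessity are then proved by separate Taylor
expansions with remainders, the latter by induction on the order.

Here we avoid expanding the rate. We write it exactly as an integral in
which the user enters through its own Laplace transform, and the other
users enter only through a decreasing weight. The lexicographic order of
the moments is the order of the transforms near the origin. Each further
active user shifts the weight towards the origin by a fixed factor, so
it is enough to compare the weight at two points. The resulting
inequality, (\ref{eq:key}) below, gives both directions of the theorem.
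Under the same assumptions it also determines \emph{all} equilibria of
each large game. A statement of this kind is announced in the abstract
of \cite{NT}, although the theorem there concerns only equilibria which
persist in all large games.

We correct two omissions in the printed statement of \cite{NT}. The
moments must count power only when the queue is nonempty, as they do in
the proof given there, and users of one class must share their fading
law. Section~\ref{sec:examples} shows that the statement is false if
either correction is left out.

The tools are classical. The integral for the logarithm is Frullani's.
Hamdi \cite{Hamdi} used it to evaluate rates under interference; see
also \cite{Merhav}. Splitting an integral near the peak of its weight is
the first step of Laplace's method. Ranking finitely many policies by
the leading coefficient of a series goes back to Blackwell
\cite{Blackwell} and Veinott \cite{Veinott}, and alternating moment
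conditions are familiar from stochastic dominance \cite{Fishburn}. From
\cite{NT} we keep the reduction to vertices and the observation that a
best response has positive mean received power. No result of these
papers is assumed in our proofs.

{\em Notations:} Users are indexed by the positive integers
$\mathbb{Z}^{+}$. A finite set of users is denoted by $\cN$, and its
size by $N$. For a profile $z=(z_i)_{i\in\cN}$, we write $z_{-i}$ for
the components other than $z_i$. The indicator of an event
$\mathcal{E}$ is $1_{\mathcal{E}}$, and $[x]^{+}=\max(x,0)$.

\section{System model}

We recall the model of \cite{NT}. Time is slotted and the users evolve
independently. The channel gain $h_i$ of user $i$ is an ergodic Markov
chain on a finite set $\mathcal{H}_i\subset[0,\infty)$. Its queue length
$q_i$ lies in $\mathcal{Q}_i=\{0,\dots,Q_i\}$. The numbers $w_i[n]$ of
arriving packets are i.i.d.\ with law $F_i$, independently of the
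channel.

In each slot the user observes only its own state $x_i=(h_i,q_i)$ and
picks an action $a_i=(c_i,p_i)$. Here $c_i\in\{0,1\}$ says whether
arrivals are admitted, and the power $p_i$ lies in a finite set
$\mathcal{P}_i\subset[0,\infty)$ containing $0$. The next queue length
is
\[
\min\bigl([q_i[n]+c_i[n]w_i[n]-1_{\{p_i[n]>0\}}]^{+},\,Q_i\bigr).
\]
The power received from user $i$ is
\begin{equation}
X_i=h_i\,p_i\,1_{\{q_i>0\}}. \label{eq:X}
\end{equation}
The receiver has noise variance $N_0>0$ and treats interference as
noise.

\section{Problem Formulation}

As in \cite{NT}, a policy is identified with its occupation measure. Let
$P_{x_ia_iy_i}$ be the probability that user $i$ moves from state $x_i$
to state $y_i$ under action $a_i$. The set $\cZ_i$ of feasible policies
consists of the probability distributions $z_i$ on state-action pairs
such that
\[
\sum_{a_i}z_i(y_i,a_i)=\sum_{x_i,a_i}P_{x_ia_iy_i}\,z_i(x_i,a_i)
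\quad\text{for all }y_i,
\]
and which meet the constraints $\E_{z_i}[p_i]\le\overline{P}_i$ and
$\E_{z_i}[q_i]\le\overline{Q}_i$. Thus $\cZ_i$ is a polytope which does
not depend on the other users.

In the game $\Gamma_{\cN}$, each user $i\in\cN$ chooses $z_i\in\cZ_i$
and earns the average rate
\begin{equation}
T_i(z)=\E\biggl[\log_2\biggl(1+
\frac{X_i}{N_0+\sum_{j\in\cN\setminus\{i\}}X_j}\biggr)\biggr],
\label{eq:T}
\end{equation}
where the pairs $(x_j,a_j)$ are independent with laws $z_j$. This rate
is linear in $z_i$. The set of maximizers of $T_i(\cdot,z_{-i})$ on
$\cZ_i$ is the best response set $\cB_i(z_{-i})$.

\begin{defn}[Nash equilibrium]
A profile $z$ is a Nash equilibrium of $\Gamma_{\cN}$ if
$z_i\in\cB_i(z_{-i})$ for all $i\in\cN$.
\end{defn}

\section{Games with a large number of users}

We first define invariant equilibria, and then the sets which turn out
to describe them. Both definitions follow \cite{NT}.

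\begin{defn}[IINE]
A sequence $(z_i)_{i\in\mathbb{Z}^{+}}$ of feasible policies is an
\emph{infinitely invariant Nash equilibrium} if there is an $N^{*}$ such
that $(z_i)_{i\in\cN}$ is a Nash equilibrium of $\Gamma_{\cN}$ for every
finite $\cN$ with $|\cN|\ge N^{*}$. An \emph{IINE policy} of user $i$ is
the $i$th term of such a sequence.
\end{defn}

Put $\cS_i^{0}=\cZ_i$, and for $k\ge1$ let
\begin{align}
l_i^{k}(z_i)&=(-1)^{k+1}\,\E_{z_i}[X_i^{k}],\label{eq:l}\\
\cS_i^{k}&=\arg\max\{\,l_i^{k}(z_i)\mid z_i\in\cS_i^{k-1}\}.
\label{eq:S}
\end{align}
The members of $\cS_i=\bigcap_{k\ge1}\cS_i^{k}$ are the \emph{infinitely
sensitive} policies of user $i$. We make two assumptions.

\begin{description}
\item[(A1)] The users form finitely many classes. Within a class they
share $\overline{P}_i$, $\overline{Q}_i$, $\mathcal{P}_i$,
$\mathcal{Q}_i$, $F_i$, and $\mathcal{H}_i$ with its transition
probabilities.
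\item[(A2)] Each user $i$ has a policy $z_i\in\cZ_i$ with
$l_i^{1}(z_i)>0$.
\end{description}

\begin{thm}[Necessary and sufficient condition for IINE]
\label{thm:main}
Assume (A1) and (A2). There is an $N^{*}$ such that, for every finite
$\cN$ with $|\cN|\ge N^{*}$, the set of Nash equilibria of
$\Gamma_{\cN}$ is $\prod_{i\in\cN}\cS_i$. Consequently $(z_i)$ is an
IINE if and only if $z_i\in\cS_i$ for all $i$, and the set of IINE
policies of user $i$ is exactly $\cS_i$.
\end{thm}

The last assertion is \cite[Theorem~7]{NT}. The whole proof is in
Appendix~\ref{app:main}. For completeness we also prove its two
companions, \cite[Theorems~8 and~9]{NT}, in Appendix~\ref{app:rest}.

\begin{thm}[Existence of IINE]
\label{thm:exist}
Under (A1) and (A2) an IINE exists. Moreover
$\cS_i=\cS_i^{M-1}=\cS_i^{M}$, where $M$ is the size of the set
$\{hp\mid h\in\mathcal{H}_i,\ p\in\mathcal{P}_i\}$.
\end{thm}

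A user can therefore find an IINE policy from $M-1$ linear programs in
its own parameters. By the next theorem, it does not matter which
solution it picks.

\begin{thm}[Interchangeability of IINE policies]
\label{thm:inter}
Under (A1) and (A2), any two IINE give the same rate to user $i$ in
every game $\Gamma_{\cN}$ with $i\in\cN$.
\end{thm}

\section{Examples}
\label{sec:examples}

This section justifies the two corrections mentioned in the
introduction. It is not used in the proofs.

\emph{The queue indicator.} The definition of $l_i^{k}$ displayed in
\cite{NT} has $h_ip_i$ in place of $X_i$. Suppose $\cS_i$ were defined
in that way. Take $z_i\in\cS_i$ and move all its mass to $q_i=c_i=0$,
keeping the joint law of $(h_i,p_i)$. An empty queue which admits
nothing stays empty, so the new policy is feasible. It has the same
moments of $h_ip_i$, so it also lies in $\cS_i$. But it earns rate zero,
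and is not a best response if a positive rate is feasible.

\emph{The fading law.} The users of a class are described in \cite{NT}
as interchangeable, but the channel transition probabilities are missing
from the list of shared parameters. Let $N_0=1$, and give every user
$\mathcal{H}_i=\{0,2,3\}$, $\mathcal{P}_i=\{0,1,2\}$,
$\overline{P}_i=2/3$, $Q_i=\overline{Q}_i=1$ and two arrivals per slot.
A user who always admits then always has a packet. Let the gains be
i.i.d.\ in time, uniform for user $1$, and with
$\Pr(h_j=2)=\Pr(h_j=3)=2^{-j}/10$ for $j\ge2$. Then (A2) holds, and in
every game user $1$ sees no interference with probability at least
$0.9$.

To maximize $l_1^{1}$, user $1$ must use power $2$ when $h_1=3$ and
power $0$ otherwise. Every policy in $\cS_1$ thus earns at most
$\frac13\log_2 7<1$. Always admitting and using power $1$ whenever
$h_1>0$ earns at least $0.3\log_2 12>1$. Hence no policy in $\cS_1$ is
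ever a best response.

\section{Conclusions}

For finitely many classes of users, each able to achieve a positive
rate, we showed that the equilibria of every sufficiently large game are
the profiles of infinitely sensitive policies. The reason is that such
policies have the smallest Laplace transform near the origin, and that
with many interferers this neighborhood decides the comparison of rates.
The queue dynamics enter only through the fact that the feasible sets
are finitely many polytopes.

\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We begin with two identities. For $z_i\in\cZ_i$ let
$L_{z_i}(s)=\E_{z_i}[e^{-sX_i}]$. This transform is linear in $z_i$, and
is positive and nonincreasing in $s$. Since $X_i$ takes finitely many
values, the exponential series gives
\begin{equation}
1-L_{z_i}(s)=\sum_{k\ge1}l_i^{k}(z_i)\,\frac{s^{k}}{k!}.
\label{eq:series}
\end{equation}
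For $x\ge0$ and $y>0$, integrating $1/t=\int_0^\infty e^{-st}ds$ over
$y\le t\le y+x$ gives
$\ln(1+x/y)=\int_0^\infty(1-e^{-sx})e^{-sy}\,ds/s$. Hence, by
(\ref{eq:T}) and independence,
\begin{equation}
T_i(z)=\int_0^\infty\bigl(1-L_{z_i}(s)\bigr)\,\Phi(s)\,
\frac{e^{-N_0s}}{s\ln2}\,ds,
\label{eq:integral}
\end{equation}
where $\Phi=\prod_{j\in\cN\setminus\{i\}}L_{z_j}$ is positive and
nonincreasing.

The sets $\cS_i^{k}$ are nested, nonempty, compact and convex, so
$\cS_i$ is nonempty and convex. Its members agree in every $l_i^{k}$.
By (\ref{eq:series}) they have a common transform, which we denote by
$L_i^{*}$.

Call a policy of user $j$ \emph{active} if it is a convex combination of
vertices $u$ of $\cZ_j$ with $l_j^{1}(u)>0$. The theorem follows from
Lemma~\ref{lem:br}, proved directly after it, which says that $\cS_i$ is
the set of best responses to sufficiently many active policies.

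\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The linear functions $l_j^{1}$ and $T_j(\cdot,z_{-j})$ are positive at
the same policies, namely those with $\Pr(X_j>0)>0$. By (A2), their
maxima on $\cZ_j$ are positive. A maximizer of a linear function on a
polytope is a convex combination of maximizing vertices. So every member
of $\cS_j\subseteq\cS_j^{1}$ is active, and so is every best response.

Take $N^{*}$ from Lemma~\ref{lem:br} and let $|\cN|\ge N^{*}$. Suppose
that $z$ either is a Nash equilibrium or lies in
$\prod_{i\in\cN}\cS_i$. In both cases every $z_j$ is active, so
$\cB_i(z_{-i})=\cS_i$ for all $i\in\cN$. Thus $z$ has both properties.

The description of the IINE follows, because each user belongs to
arbitrarily large sets $\cN$. Finally, any member of $\cS_i$ extends to
an IINE, because every $\cS_j$ is nonempty.
\end{IEEEproof}

\begin{lemma}
\label{lem:br}
Assume (A1) and (A2). There is an $N^{*}$ such that
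$\cB_i(z_{-i})=\cS_i$ whenever $|\cN|\ge N^{*}$, $i\in\cN$, and $z_j$ is
active for all $j\in\cN\setminus\{i\}$.
\end{lemma}

\begin{IEEEproof}
Fix $z_i^{*}\in\cS_i$. For a vertex $v$ of $\cZ_i$ outside $\cS_i$, put
\[
g(s)=\bigl(L_v(s)-L_i^{*}(s)\bigr)\frac{e^{-N_0s}}{s\ln2}.
\]
This function is bounded near $0$ and decays exponentially, so it is
integrable. If $k$ is the first index with $v\notin\cS_i^{k}$, then
$l_i^{m}(v)=l_i^{m}(z_i^{*})$ for $m<k$ and
$l_i^{k}(v)<l_i^{k}(z_i^{*})$. By (\ref{eq:series}), the first nonzero
coefficient of $L_v-L_i^{*}$ is positive. So $g>0$ on $(0,2\delta]$ for
some $\delta>0$.

Every vertex $u$ of any $\cZ_j$ with $l_j^{1}(u)>0$ has
$L_u(2\delta)<L_u(\delta)$. By (A1) there are finitely many such
vertices, so one $\rho\in(0,1)$ satisfies
$L_u(2\delta)\le\rho L_u(\delta)$ for all of them. This inequality is
linear in $u$, and so holds for all active policies. Multiplying over
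the other users gives $\Phi(2\delta)\le\rho^{N-1}\Phi(\delta)$.

Now use (\ref{eq:integral}), discard the positive contribution of
$[\delta,2\delta]$, and recall that $\Phi$ is nonincreasing:
\begin{align}
&T_i(z_i^{*},z_{-i})-T_i(v,z_{-i})=\int_0^\infty g\,\Phi\,ds\nonumber\\
&\qquad\ge\Phi(\delta)\int_0^{\delta}g\,ds
-\Phi(2\delta)\int_{2\delta}^{\infty}|g|\,ds\nonumber\\
&\qquad\ge\Phi(\delta)\biggl[\int_0^{\delta}g\,ds
-\rho^{N-1}\int_{2\delta}^{\infty}|g|\,ds\biggr].
\label{eq:key}
\end{align}
The bracket is positive for all large $N$. Apart from $N$, it depends
only on the class of $i$ and on $v$. There are finitely many such pairs,
so one threshold $N^{*}$ serves them all.

For $N\ge N^{*}$, the linear function $T_i(\cdot,z_{-i})$ is therefore
constant on $\cS_i$, by (\ref{eq:integral}), and strictly smaller at
every vertex outside $\cS_i$. So every member of $\cS_i$ is a maximizer,
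and every maximizer is a convex combination of vertices in $\cS_i$. As
$\cS_i$ is convex, $\cB_i(z_{-i})=\cS_i$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:exist} and Theorem \ref{thm:inter}}
\label{app:rest}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exist}]
Each $\cS_i$ is nonempty, so an IINE exists by Theorem~\ref{thm:main}.
The rest is the Vandermonde argument of \cite{NT}, phrased as
interpolation. The $M$-point set in the statement contains $0$, and
hence all values of $X_i$. On this set every power $x^{k}$ agrees with a
polynomial of degree at most $M-1$. Every $l_i^{k}$ is therefore an
affine function of $l_i^{1},\dots,l_i^{M-1}$, and so is constant on
$\cS_i^{M-1}$. Thus the steps $k\ge M$ of (\ref{eq:S}) remove no policy.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:inter}]
By Theorem~\ref{thm:main}, user $j$ has the transform $L_j^{*}$ in every
IINE. By (\ref{eq:integral}), these transforms determine all the rates.
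\end{IEEEproof}

\end{document}
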